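# A Threshold for Linked Order Bounds on Multiset Variables in Constraint Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The domain of a multiset variable can be stored as subset bounds or as an interval in a total ordering, and several orderings can be linked by intersecting their intervals. We ask how many orderings, chosen freely, must be linked to do the work of subset bounds. If the universe has $n$ distinct elements, of which $b$ may repeat, then exactly $\lceil (n+\max(b,1))/2\rceil$ orderings are needed to express every subset domain. For sets this is $\lfloor n/2\rfloor+1$.

Our main result is that this number is a sharp threshold. Fix $\varepsilon>0$, let $n$ be large, and link any $(1-\varepsilon)(n+b)/2$ or fewer orderings. Then some subset domain has an exponentially larger closure, and some subset domain can be written as a union of linked intervals only by using exponentially many. Enforcing bounds consistency on subset bounds through a black-box propagator for the linked orderings then takes exponentially many calls in the worst case. At the threshold, polynomially many calls suffice.

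## Introduction

Many constraint models restrict how often an element occurs in a multiset. A printing template, for example, may have to carry one design at least once and another at most once. Subset bounds (Gervet 1997; Walsh 2003) record such restrictions exactly, but they handle cardinality and ordering information poorly. Sadler and Gervet (2004) therefore added cardinality and lexicographic bounds, and Gervet and Van Hentenryck (2006) replaced subset bounds by a single length-lex interval.

Law, Lee, Woo, and Walsh (2011) extended the interval approach to eight orderings of multisets and compared them by expressiveness and compactness. Their Theorem 2 asserts that a polynomial propagator for length-lex bounds yields one for subset bounds. Its proof sketch converts subset bounds to an interval, propagates, and converts back. Such a conversion loses information whenever the interval contains extra multisets. They close by suggesting that two of their representations might be linked. Bessiere et al. (2013) later gave a general framework for combining representations.

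Together, these ideas raise a question that does not seem to have been asked. *How many total orderings must be linked before subset bounds become redundant?* One ordering per element is clearly enough. We allow arbitrary orderings and find the exact minimum, which for sets is about half as large (Theorem 1). We then show that with any constant fraction fewer, even a very coarse substitute for subset bounds is impossible. This holds for approximation by closures (Theorem 2), for splitting domains into pieces (Theorem 3), and for black-box propagation (Theorem 4).

The closest earlier results concern order dimension, where each ordering supplies only an upper bound. Reuter (1990) proved that the face lattice of an $n$-dimensional polytope has dimension at least $n+1$. This implies our exact lower bound for sets. Felsner, Mütze, and Wittmann (2025) study face lattices of grids, and their theorem on products with fences gives $n+1$ one-sided orderings for the $n$-cube. Theorem 1 additionally requires the orderings to come in mutually reversed pairs, and it covers all multiplicities. These earlier results concern exact representation. Theorems 2 and 3 show that the leading constant survives any subexponential loss.

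## Background

### Multiset Variables

Let the universe $U$ contain $u_i\ge1$ copies of element $i$, for $i=1,\dots,n$. We identify a multiset $x\subseteq U$ with its occurrence vector in $M(U)=\prod_i\{0,\dots,u_i\}$. A *subset domain* is a nonempty set of the form $\{x : glb\subseteq x\subseteq lub\}$. Let $b$ be the number of elements with $u_i\geq2$, and put
$$\Delta=n+b .$$

### Notation

The lower bounds use at most two copies of each element. Let $\Omega=\prod_i\{0,\dots,\min(u_i,2)\}$, with uniform probability measure $\mu$.

The *basic bounds* are $x_i\ge1$ for every $i$, and $x_i\le 1$ for every $i$ with $u_i\ge2$. They form a set $L$ of size $\Delta$. A vector violates exactly one basic bound on each coordinate where it differs from $1$, and no others.

For $F\subseteq L$, let $Q_F$ consist of the members of $\Omega$ that satisfy every bound in $F$. It contains $\langle1,\dots,1\rangle$ and is a subset domain. Adding a new bound to $F$ multiplies $|Q_F|$ by $1/2$ or $2/3$. We write $Q_\ell$ for $Q_{\{\ell\}}$.

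### Probabilistic Tools

*Harris's inequality* (Harris 1960) states that decreasing events $E_1,\dots,E_m$ in independent 0/1 variables satisfy $\Pr[\bigcap_j E_j]\ge\prod_j\Pr[E_j]$.

Every $f:\Omega\to\mathbb R$ has an *orthogonal decomposition* $f=\sum_{S\subseteq\{1,\dots,n\}}f_S$ (O'Donnell 2014, Chapter 8). The functions $f_S$ are pairwise orthogonal under $\mu$, and $f_S$ depends only on the coordinates in $S$. The mean of $f$ given the coordinates in $R$ is $\sum_{S\subseteq R}f_S$.

## Linked Orderings

**Definition 1.** A *linked representation* consists of $k\geq 1$ total orderings of $M(U)$. A *linked interval* is an intersection of $k$ intervals, one from each ordering. The *closure* $cl(S)$ is the smallest linked interval containing $S$, with $cl(\emptyset)=\emptyset$. The set $S$ is *exact* if $cl(S)=S$.

For example, let $U=\{\!\{1,2,2,3,3\}\!\}$. The subset domain "1 does not occur" has 9 members. Its closure has 15 members under length-variety-lex, and still has 14 when variety-length-lex is linked with it.

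We call the $k$ orderings and their reverses the *directions* $\le_1,\dots,\le_d$, where $d=2k$. Then
$$y\in cl(S)\iff\text{for every direction } j \text{ there is } z\in S \text{ with } y\le_j z. \tag{1}$$

## Expressiveness

An interval has two ends, and the following construction makes use of both.

**Lemma 1.** *Let $p_1,\dots,p_h,z_1,\dots,z_{h-1}$ be distinct 0/1 coordinates, and let $g$ be a real function on $M(U)$. There are $h$ orderings for which all the sets $\{p_j=v\}$, $\{z_i=v\}$ and $\{g\le t\}$ are exact.*

*Proof.* Let $z_h$ be the constant $1$. For $1\le j\le h$, define
$$key_j=\langle z_j,\,1-z_{j-1},\,\dots,\,1-z_1,\,g\rangle ,$$
and compare keys lexicographically. Ordering $j$ lists the multisets with $p_j=0$ by decreasing key, followed by those with $p_j=1$ by increasing key. Ties are broken by the lex ordering.

The sets $\{p_j=v\}$ and $\{key_j<w\}$ are intervals of ordering $j$. For each remaining set $S$ and each $y\notin S$, it therefore suffices to find $j$ such that $key_j(y)>key_j(x)$ for all $x\in S$.

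- If $S=\{z_i=0\}$, take $j=i$.
- If $S=\{z_i=1\}$, take the least $j>i$ with $z_j(y)=1$. The entries of $key_j(y)$ up to and including $1-z_i$ all equal $1$, whereas members of $S$ have $1-z_i=0$.
- If $S=\{g\le t\}$, take the least $j$ with $z_j(y)=1$. All entries of $key_j(y)$ before $g$ equal $1$, and $g(y)>t$. ∎

For example, two orderings suffice for the subsets of $\{1,2,3\}$. Omitting braces, they are
$$3\prec23\prec\emptyset\prec2\prec1\prec12\prec13\prec123,$$
$$\emptyset\prec1\prec3\prec13\prec23\prec123\prec2\prec12 .$$
The conditions $1\in x$, $1\notin x$ and $3\notin x$ are intervals of the first. The conditions $2\in x$, $2\notin x$ and $3\in x$ are intervals of the second.

**Theorem 1.** *The least number of orderings for which every subset domain is exact is*
$$\kappa(U)=\left\lceil\frac{n+\max(b,1)}2\right\rceil .$$

*Proof.* Exact sets are closed under intersection, so for the upper bound we need only express bounds on single coordinates. Any one coordinate can be handled by its own ordering, which sorts by that coordinate and then by lex. This settles the case $b=n$. Otherwise there are $a=n-b\ge1$ coordinates with $u_i=1$.

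- If $a$ is odd, Lemma 1 with $g=0$ handles them with $(a+1)/2$ orderings.
- If $a$ is even, split them into groups of sizes $a-1$ and $1$, and apply Lemma 1 to each. This uses $a/2+1$ orderings. If $b=0$, take $g=0$. If $b\ge1$, choose $i$ with $u_i\ge2$, and take $g=x_i$ in one group and $g=-x_i$ in the other. This handles coordinate $i$ as well.

Giving each remaining coordinate its own ordering brings the total to $\kappa(U)$ in every case.

The lower bound is the standard-example argument of dimension theory (Dushnik and Miller 1941). The *neighbours* of $x$ are the members of $M(U)$ obtained by adding or removing one occurrence. For each neighbour $y$, a bound on one coordinate excludes $y$ but admits $x$ and all its other neighbours. By (1), some direction places $y$ above all of these. Different neighbours thus need different directions.

The vector $\langle1,\dots,1\rangle$ has $\Delta$ neighbours, so $2k\ge\Delta$. If $b=0$, let $x$ instead be the maximum of direction 1. None of its $n$ neighbours can use that direction, so $2k\ge n+1$. ∎

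Note that $\Delta/2\le\kappa(U)\le\Delta/2+1$.

## Compactness

An inexact representation may still be useful if its closures add few unwanted multisets. Below the threshold, this cannot be guaranteed.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For any universe and any $k\le(1-\varepsilon)\Delta/2$ orderings, some subset domain $Q$ satisfies $|cl(Q)|\ge e^{c\Delta}|Q|$.*

We choose $Q$ at random. A *$q$-sample* from $L'\subseteq L$ contains each member of $L'$ independently with probability $q$. By (1), we need to know how often such a random domain meets a given set.

The first part of the next lemma uses induction on coordinates in the style of Talagrand (1995). The second is in the spirit of the "It Ain't Over Till It's Over" theorem of Mossel, O'Donnell, and Oleszkiewicz (2010).

**Lemma 2.** *Let $F$ be a $q$-sample from $L'\subseteq L$, where $0<q\le1/6$, and let $W\subseteq\Omega$.*

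*(i) $\Pr[Q_F\cap W\ne\emptyset]\ge\mu(W)^{6q}$.*

*(ii) Let $0<\tau<1$. If $\mu(W)\ge\tau$ and $\mu(W\cap Q_\ell)\ge\tau$ for all $\ell\in L'$, then $\Pr[Q_F\cap W=\emptyset]\le Kq^{3/2}$, where $K$ depends only on $\tau$.*

*Proof.* (i) We use induction on $n$. The cases $n=0$ and $W=\emptyset$ are trivial. Slice $W$ by its last coordinate, and let $a$ and $ta$ be the largest and smallest measures of a slice. There are at most three slices, so $\mu(W)\le a(1-(1-t)/3)$.

With probability at least $1-2q$, the sample has no bound on the last coordinate, and we use the largest slice. Otherwise we use the slice $x_n=1$. By induction, $t^{6q}\ge t$, and Bernoulli's inequality, the probability of meeting $W$ is at least
$$a^{6q}\bigl(1-2q(1-t)\bigr)\ \ge\ a^{6q}\bigl(1-(1-t)/3\bigr)^{6q}\ \ge\ \mu(W)^{6q}.$$

(ii) Let $f$ be the indicator of $W$, so that $\sum_S\mathbb E f_S^2\le1$. Let $I$ be the set of coordinates $i$ with $\max|f_{\{i\}}|>q^{1/4}$. Each has $\mathbb E f_{\{i\}}^2\ge q^{1/2}/3$, so $|I|\le3q^{-1/2}$.

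Consider a bound $\ell\in L'$ on a coordinate in $I$. By (i) applied to $W\cap Q_\ell$, the probability that $\ell\in F$ and $Q_F$ misses $W$ is at most
$$q(1-\tau^{6q})\le6q^2\ln(1/\tau).$$
These bounds together contribute at most $36q^{3/2}\ln(1/\tau)$.

It remains to treat samples with no bound on $I$. Choose $z\in\Omega$ uniformly. Independently, put each coordinate outside $I$ into a set $R$ with probability $\rho=6q$. For $i\notin I$ we have $\Pr[i\in R,\ z_i=1]\ge2q$. We can therefore couple $(R,z)$ with $F$, coordinate by coordinate, so that $i\in R$ and $z_i=1$ whenever $F$ has a bound on $i\notin I$.

If $F$ has no bound on $I$, then $Q_F$ contains every member of $\Omega$ that agrees with $z$ on $R$. If $Q_F$ also misses $W$, then
$$0=\mu(W)+Y_1+Y_2,\qquad Y_1=\sum_{i\in R}f_{\{i\}}(z),\qquad Y_2=\sum_{S\subseteq R,\ |S|\ge2}f_S(z).$$
Thus $|Y_1|$ or $|Y_2|$ is at least $\tau/2$.

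Since $Y_1$ is a sum of independent terms of mean zero, $\mathbb EY_1^4\le\rho q^{1/2}+3\rho^2$. Orthogonality gives $\mathbb EY_2^2\le\rho^2$. By Markov's inequality, this case has probability at most
$$16(\rho q^{1/2}+3\rho^2)/\tau^4+4\rho^2/\tau^2=O_\tau(q^{3/2}).\qquad∎$$

*Proof of Theorem 2.* Put $\gamma=(\varepsilon/3)e^{-4/\varepsilon}$. The constants $\tau$ and $q$ are chosen at the end. Throughout, $y$ is uniform in $\Omega$, and $V(y)$ is the set of basic bounds it violates. Let
$$W_j(y)=\{z\in\Omega: y\le_j z\}.$$
For every $t\geq 0$ we have $\Pr[\mu(W_j(y))\le t]\le t$. Consequently,
$$\mathbb E\ln^2\mu(W_j(y))\le2. \tag{2}$$

*Step 1: each direction ranks the bounds.* Let
$$P_{j,\ell}=\{y\in\Omega:\mu(W_j(y)\cap Q_\ell)<\tau\}.$$
This is an upper segment of $\Omega$ in direction $j$. Considering its lowest member, if it has one, shows that $\mu(P_{j,\ell}\cap Q_\ell)<\tau$.

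For each $j$, list the bounds of $L$ so that these nested segments decrease. Let $B_j(y)$ be the longest initial part of list $j$ all of whose members $y$ violates. Put $B(y)=\bigcup_jB_j(y)\subseteq V(y)$.

Call $y$ *regular* for $j$ if $\mu(W_j(y))\ge\tau$ and $y\notin P_{j,\ell}$ for all $\ell\notin B_j(y)$. Suppose the second condition fails and $|B_j(y)|=t$. Then $y$ violates the first $t$ bounds of the list, which has probability at most $2^{-t}$. By nesting, $y$ also lies in $P_{j,\ell}\cap Q_\ell$ for the next bound $\ell$, which has probability less than $\tau$. Hence $y$ is irregular for $j$ with probability at most
$$\eta=\tau+\sum_{t\ge0}\min(\tau,2^{-t}).$$
Note that $\eta\to0$ as $\tau\to0$.

*Step 2: many violations escape all the lists.* We claim that
$$\mathbb E|B(y)|\le\mathbb E|V(y)|-\gamma\Delta. \tag{3}$$
Let $N$ be the set of bounds that come first in no list. Then $|N|\ge\Delta-d\ge\varepsilon\Delta$. For $\ell\in N$, let $t_j(\ell)\ge1$ be the number of its predecessors in list $j$, and put $w(\ell)=\sum_j(2/3)^{t_j(\ell)}$. Summing along each list gives $\sum_{\ell\in N}w(\ell)\le2d$.

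Fix $\ell\in N$ and condition on $y$ violating it, an event of probability at least $1/3$. If two bounds among $\ell$ and its predecessors in list $j$ share a coordinate, then $\ell\notin B_j(y)$. For any other $j$, the event $\ell\in B_j(y)$ requires $y_i\ne1$ on $t_j(\ell)$ specified further coordinates. This requirement has probability at most $(2/3)^{t_j(\ell)}$, and it is increasing in the independent indicators of $y_i\neq1$.

By Harris's inequality, the conditional probability that $\ell\notin B(y)$ is at least
$$\prod_j\bigl(1-(2/3)^{t_j(\ell)}\bigr)\ge e^{-2w(\ell)}.$$
Jensen's inequality now gives $\mathbb E|V(y)\setminus B(y)|\ge\frac13|N|e^{-4d/|N|}\ge\gamma\Delta$, which proves (3).

*Step 3: a random domain.* Let $F$ be a $q$-sample from $L$, and fix $y$. Conditional on avoiding $B(y)$, the set $F$ is a $q$-sample from $L\setminus B(y)$. Let $h_j(y)$ be the conditional probability that $Q_F$ meets $W_j(y)$. These events are decreasing in $F$, so (1) and Harris's inequality give
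$$\Pr_F[y\in cl(Q_F)]\ge(1-q)^{|B(y)|}\prod_{j=1}^dh_j(y).$$

If $y$ is regular for $j$, Lemma 2(ii) gives $-\ln h_j(y)\le2Kq^{3/2}$, provided $Kq^{3/2}\le1/2$. In all cases, Lemma 2(i) gives $-\ln h_j(y)\le-6q\ln\mu(W_j(y))$. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E[-\ln h_j(y)]\le2Kq^{3/2}+6q\sqrt{2\eta}.$$

Choose $\tau$ so that $6\sqrt{2\eta}\le\gamma/4$, and then $q>0$ so that $q+2K\sqrt q\le\gamma/4$. Both depend only on $\varepsilon$, and the earlier conditions on $q$ hold. Average over $y$, using Jensen's inequality, (3), $d\le\Delta$, and $\ln(1-q)\ge-q-q^2$. We obtain
$$\mathbb E_F\,\mu(cl(Q_F)\cap\Omega)\ge\exp\bigl(-q\,\mathbb E|V(y)|+q\gamma\Delta/2\bigr).$$
On the other hand,
$$\mathbb E_F\,\mu(Q_F)=\prod_i\bigl(1-q\Pr[y_i\ne1]\bigr)\le\exp\bigl(-q\,\mathbb E|V(y)|\bigr).$$
Some $Q_F$ therefore satisfies the theorem with $c=q\gamma/2$. ∎

## Bounds Consistency

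### Splitting Domains

A solver could avoid a large closure by splitting a subset domain into linked intervals and propagating on each. When there are few orderings, a simple count shows that this is expensive.

**Proposition 1.** *If every subset domain is a union of at most $T$ linked intervals, then $(2T|U|+1)^k\ge\prod_i(u_i+1)$.*

*Proof.* The $|U|=\sum_i u_i$ domains $\{x_i\ge v\}$, for $1\le v\le u_i$, distinguish all multisets. The endpoints of their pieces cut each ordering into at most $2T|U|+1$ segments. Two multisets that share a segment in every ordering belong to the same domains, so they are equal. ∎

For example, if every $u_i=u$ and all eight orderings of Law et al. are linked, then $T\ge((u+1)^{n/8}-1)/(2nu)$. For bounded multiplicities, however, this count is no longer superpolynomial once $k$ has order $n/\log n$. The next theorem reaches the threshold.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $\Delta_0$ with the following property. If $\Delta\ge\Delta_0$, then for any $k\le(1-\varepsilon)\Delta/2$ orderings, some subset domain $Q\subseteq\Omega$ is not a union of fewer than $e^{c\Delta}$ linked intervals.*

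We first need a variant of multidimensional divide-and-conquer (Bentley 1980). A *corner* of a set $X$ with several total orderings is a subset defined by one upper bound in each ordering.

**Lemma 3.** *Let $X$ be a nonempty finite set with at most $s$ total orderings. There is a family of at most $4^{14s}$ subsets of $X$, each of size at least $3^{-14s}|X|$, such that every corner of size at least $4^{-s}|X|$ contains one of them.*

*Proof.* Given such a corner $C$, start with $Z=X$. While $Z\not\subseteq C$, split $Z$ at its median in the first ordering not yet discarded. Each half has between $1/3$ and $2/3$ of the members of $Z$.

- If one half holds at least $5/6$ of $C\cap Z$, replace $Z$ by that half. The density $|C\cap Z|/|Z|$ is multiplied by at least $5/4$.
- Otherwise the upper half meets $C$, so the whole lower half satisfies the bound of $C$ in this ordering. Replace $Z$ by the lower half and discard the ordering. The density is multiplied by at least $1/4$.

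The set $Z$ always meets $C$ and satisfies the discarded bounds. Hence a split is available whenever $Z\not\subseteq C$.

There are at most $s$ steps of the second kind. Since the density never exceeds $1$, there are at most $\log_{5/4}16^s\le13s$ steps of the first kind. The final set thus has size at least $3^{-14s}|X|$. It is determined by a sequence of at most $14s$ outcomes, each with three possibilities, and there are at most $4^{14s}$ such sequences. ∎

*Proof of Theorem 3.* Fix $0<q\le\varepsilon/4$ so small that $\varepsilon q^{-\varepsilon/4}/(8e)>2^{70}$. Put
$$s=\lfloor q\Delta\rfloor,\qquad m=\lfloor(1-\varepsilon/2)\Delta/s\rfloor,\qquad r=\lfloor d/m\rfloor .$$
For large $\Delta$, we have $s\ge q\Delta/2$ and $2\le m\le2/q\le2^s$. Also $ms\ge(1-3\varepsilon/4)\Delta$, which gives
$$r\le(1-\varepsilon/4)s. \tag{4}$$

Suppose that every $Q_F$ with $|F|=s$ is a union of at most $2^{s/m}$ linked intervals, and fix such a decomposition for each $F$. We derive a contradiction. This suffices because $s/m\ge q^2\Delta/4$.

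*Step 1: many domains are cut out by the same few directions.* Consider an unordered family of disjoint $s$-element sets $F_1,\dots,F_m\subseteq L$. There are at most $2^s$ ways to choose one piece $D_i$ of each $Q_{F_i}$. Fix a choice for which
$$|D_1\cap\dots\cap D_m|\ge2^{-s}|Q_{F_1\cup\dots\cup F_m}|. \tag{5}$$
Assign each direction to one index $i$ for which the maximum of $D_i$ in that direction is lowest. Some index receives at most $r$ directions. Choose one such index and call its set *special*.

In a fraction $1/m$ of all ordered families, the special set comes last. We can therefore fix $F_1,\dots,F_{m-1}$ so that at least a fraction $1/m$ of the possible last sets are special. At least $\varepsilon\Delta/2$ bounds remain unused, so there are at least $(\varepsilon\Delta/(2s))^s/m$ special last sets.

Classify these sets by the chosen pieces $D_1,\dots,D_{m-1}$ and by the set $J$ of directions assigned to the last index. There are at most $2^s$ possibilities for the pieces. The number of possibilities for $J$ is at most
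$$\sum_{i\le r}\binom\Delta i\le(\Delta/s)^r(1+s/\Delta)^\Delta\le(\Delta/s)^re^s .$$
By (4), some class $\mathcal F$ satisfies
$$|\mathcal F|\ \ge\ \Bigl(\frac{\varepsilon}{8e}\Bigr)^s\Bigl(\frac\Delta s\Bigr)^{s-r}\ \ge\ \Bigl(\frac{\varepsilon q^{-\varepsilon/4}}{8e}\Bigr)^s\ >\ 2^{70s}. \tag{6}$$

*Step 2: few directions cannot serve so many domains.* For this class, put
$$Q'=Q_{F_1\cup\dots\cup F_{m-1}},\qquad X=D_1\cap\dots\cap D_{m-1}\subseteq Q'.$$
Let $F\in\mathcal F$, and let $D$ be its chosen piece. In every direction outside $J$, membership of $X$ already implies the bound of $D$. Hence $X\cap D$ is a corner of $X$ for the at most $s$ directions in $J$.

By (5), this corner has size at least $2^{-s}|Q'\cap Q_F|\ge4^{-s}|Q'|$. In particular, its size is at least $4^{-s}|X|$, and $|X|\ge4^{-s}|Q'|$.

Apply Lemma 3 to $X$ and $J$. Every $Q_F$ with $F\in\mathcal F$ contains one of at most $4^{14s}$ sets $Z\subseteq Q'$, each with
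$$|Z|\ge3^{-14s}4^{-s}|Q'|\ge(2/3)^{42s}|Q'|.$$
Each new bound multiplies the size of a domain by at most $2/3$. Thus at most $42s$ bounds outside $F_1\cup\dots\cup F_{m-1}$ hold throughout $Z$. It follows that $Z\subseteq Q_F$ for at most $2^{42s}$ members $F$ of $\mathcal F$. Hence $|\mathcal F|\le4^{14s}2^{42s}=2^{70s}$, contradicting (6). ∎

### Transferring Propagators

A value of a variable is *supported* if it extends to a solution of the constraint within the current domains.

**Definition 2.** A *linked propagator* for a constraint receives a linked interval for each variable. It reports failure if there is no solution within them. Otherwise it returns, for each variable, the least and greatest supported values in each ordering. Enforcing *bounds consistency (BC) on subset bounds* means, given subset domains, reporting failure or returning for each variable the smallest subset domain containing its supported values.

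A linked propagator can simulate a propagator for any one of its orderings. The lower bound below therefore also covers orderings that are propagated separately.

**Theorem 4.** *(i) Use the $\kappa(U)$ orderings constructed in Theorem 1. For any constraint on $v$ variables over $U$, BC on subset bounds can be enforced with $O(v\sum_i\log(u_i+1))$ calls to a linked propagator and polynomial additional time.*

*(ii) For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $\Delta$ and any $k\le(1-\varepsilon)\Delta/2$ orderings. An algorithm that enforces BC on subset bounds for arbitrary unary constraints, and accesses the constraint only through its linked propagator, makes at least $e^{c\Delta}$ calls in the worst case. This holds even if it is randomized and errs with probability at most $1/3$.*

*Proof.* (i) Each constructed ordering compares one coordinate first. Once that coordinate is fixed, it compares the others in a fixed sequence, each either ascending or descending. The endpoints of a subset domain can therefore be found greedily. Since the domain is exact, one call decides whether given subset domains contain a solution. Binary search then finds the least and greatest supported value of every coordinate.

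(ii) Take $Q$ from Theorem 3 as the input domain. Consider the constraints
$$C_0=M(U)\setminus Q\qquad\text{and}\qquad C_y=C_0\cup\{y\}\quad(y\in Q).$$
The algorithm must report failure for $C_0$ but not for $C_y$.

A call on a linked interval $D$ distinguishes $C_y$ from $C_0$ only if $y\in D\setminus cl(C_0\cap D)$. If $C_0\cap D$ is empty, this set is $D$. Otherwise it is the union, over the directions $j$, of the part of $D$ strictly above the maximum of $C_0\cap D$ in direction $j$. In either case it is a union of at most $2k$ linked intervals contained in $Q$. Say that the call *marks* these intervals.

Suppose the algorithm makes at most $t$ calls. If a run on $C_0$ leaves $y$ unmarked, then the run on $C_y$ with the same random bits is identical. Each $y\in Q$ must therefore be marked with probability at least $1/3$.

After $3n$ independent runs on $C_0$, the expected number of unmarked members of $Q$ is at most $3^n(2/3)^{3n}<1$. Hence $Q$ is a union of at most $6knt$ linked intervals. Since $6kn\le3\Delta^2$, Theorem 3 gives the result with a smaller constant $c$. ∎

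Thus a generic conversion of the kind sketched by Law et al. works with $\kappa(U)$ suitable orderings. On large universes, it cannot work in polynomially many calls with any constant fraction fewer. Part (ii) needs no complexity assumption. It concerns black-box use of a propagator and makes no claim about the hardness of a particular constraint.

## Conclusion

We have determined how many total orderings must be linked to replace subset bounds. Up to one ordering in total, an element that may repeat costs one ordering and an element that may not repeat costs half of one. At this threshold, all subset domains can be exact and propagators transfer efficiently. With a constant fraction fewer orderings, closures, decompositions and black-box propagation all incur exponential worst-case losses, whichever orderings are used.

The constants in our exponents are very small, so the lower bounds near the threshold are asymptotic statements. It remains open how quickly the losses grow when $k$ is within $o(n)$ of $\kappa(U)$.
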